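\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Compressive Binary Search Without a Tail Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a counting proof of Malloy and Nowak's theorem on compressive
binary search. The proof uses no Gaussian tail inequality. The optimal
scaling of the SNR follows from the variance of a single Gaussian, and
the full theorem from
$\lfloor a\rfloor+\lfloor b\rfloor\le\lfloor a+b\rfloor$.
With the same algorithm and hypotheses, the error bound is half the
original one.
\end{abstract}

\section{Introduction}
Suppose $\bm{x}\in\mathbb{R}^n$ vanishes except at one unknown index,
where it equals $\mu>0$. The \emph{compressive binary search} (CBS) of
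Davenport and Arias-Castro \cite{DA} looks for this index with at most
$m$ observations
\[
y_i=\langle \bm{a}_i,\bm{x}\rangle+z_i .
\]
Each unit vector $\bm{a}_i$ may depend on earlier observations, and the
$z_i$ are independent standard Gaussians. Write $\PP_e$ for the
probability that the output is wrong. Malloy and Nowak
\cite[Theorem~1]{MN} showed how to distribute the observations so that
$\PP_e\le\delta$ whenever $m\ge 2\log_2 n$ and
\begin{equation}\label{eqn:snr}
\mu\ge\sqrt{\frac{16n}{m}\log\left(1+\frac{1}{2\delta}\right)} .
\end{equation}
This removed a $\log\log_2 n$ term from the guarantee of \cite{DA}.

Their proof, the simplest we know of, applies a Gaussian tail inequality
to each step of the search and adds the estimates. We add first. The
Gaussian tails that arise sum \emph{exactly} to the mean of an integer
part, so none of them has to be estimated. The proof in \cite{MN} is
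already short, and the saving is not in the number of lines: we remove
its one analytic estimate, and obtain $\delta/2$ in place of $\delta$.

\section{Main Result}
As in \cite{DA,MN}, let $n=2^{s_0}$ for an integer $s_0\ge1$. CBS keeps
an interval of candidate indices and halves it $s_0$ times, spending
$m_s$ observations on the $s$th decision (Fig.~\ref{fig:cbs}).

\begin{figure}[h]\small
\fbox{\parbox{0.95\columnwidth}{
\underline{\bf Compressive Binary Search}\\[3pt]
Start from $J=\{1,\dots,n\}$. For $s=1,\dots,s_0$:
\begin{enumerate}
\item Let $\bm{u}$ equal $\sqrt{2^{s-1}/n}$ on the left half of $J$,
$-\sqrt{2^{s-1}/n}$ on the right half, and $0$ outside $J$.
\item Take $m_s$ observations with $\bm{u}$ and add them.
\item Replace $J$ by its left half if the sum is positive, and by its
right half if not.
\end{enumerate}
Return the one index left in $J$.}}
\caption{The algorithm of \cite{DA}, for a given allocation $(m_s)$.}
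\label{fig:cbs}
\end{figure}

The allocation of \cite{MN} gives step $s$ an SNR of at least $\rho s$,
where
\[
\rho:=\frac{m\mu^2}{8n}.
\]
These levels are equally spaced, so a noise energy $Z^2$ reaches exactly
$\lfloor Z^2/\rho\rfloor$ of the levels $\rho,2\rho,3\rho,\dots$\,.
The proof rests on this count.

\begin{thm}
Let $m\ge 2s_0$ and $m_s=\lfloor (m-s_0)\,s\,2^{-(s+1)}\rfloor+1$. Then
CBS takes at most $m$ observations, and
\begin{equation}\label{eqn:main}
\PP_e\le\frac{1}{4\,(e^{\rho/2}-1)} .
\end{equation}
In particular, for every $\delta>0$, condition \eqref{eqn:snr} implies
$\PP_e\le\delta/2$.
\end{thm}

\begin{proof}
A fair coin shows its second head on toss $s+1$ with probability
$s2^{-(s+1)}$. These numbers therefore add up to at most $1$, and
$\sum_{s=1}^{s_0}m_s\le (m-s_0)+s_0=m$.

Let $Z,W$ be independent standard Gaussians. Given that the steps before
$s$ were correct, the sum formed at step $s$ is Gaussian with variance
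$m_s$, and its mean has the correct sign and size
$m_s\mu\sqrt{2^{s-1}/n}$. Because $m_s\ge\frac m2\,s\,2^{-(s+1)}$, this is
at least $\sqrt{\rho s}$ standard deviations. So the first mistake occurs
at step $s$ with probability at most $\frac12\PP(Z^2\ge\rho s)$, and
\begin{equation}\label{eqn:count}
2\,\PP_e\le\sum_{s\ge1}\PP(Z^2\ge\rho s)=\EE\lfloor Z^2/\rho\rfloor .
\end{equation}
Add \eqref{eqn:count} to the same inequality for $W$, and use
$\lfloor a\rfloor+\lfloor b\rfloor\le\lfloor a+b\rfloor$:
\[
4\,\PP_e\le\EE\left\lfloor\frac{Z^2+W^2}{\rho}\right\rfloor
=\sum_{s\ge1}e^{-\rho s/2}=\frac{1}{e^{\rho/2}-1}.
\]
The first equality is the same count, since in polar coordinates
$\PP(Z^2+W^2\ge t)=\int_{\sqrt t}^\infty re^{-r^2/2}\,dr=e^{-t/2}$.
Finally, \eqref{eqn:snr} says precisely that
$1/(e^{\rho/2}-1)\le2\delta$.
\end{proof}

\begin{remark}
To remove the $\log\log_2 n$ term one can stop at \eqref{eqn:count}.
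Dropping the integer part and using $\EE Z^2=1$ gives
\[
\PP_e\le\frac{1}{2\rho}=\frac{4n}{m\mu^2}.
\]
Conversely, if the index is uniformly random, every procedure fails with
probability at least $\frac12(1-\mu\sqrt{m/n})$ \cite[Theorem~2]{DA}. So
a variance computation already shows that CBS works at the optimal scale
$\sqrt{n/m}$. With \eqref{eqn:main}, the value of $m\mu^2/n$ that
guarantees $\PP_e\le1/2$ falls from $16\log 2\approx11.1$ in \cite{MN} to
$16\log(3/2)\approx6.5$.
\end{remark}

\begin{remark}
The factor of two cannot be gained by improving the constant in the
inequality $\PP(Z\ge t)\le\frac12e^{-t^2/2}$ used in \cite{DA,MN}, since
equality holds at $t=0$. Nor can a constant better than $1/4$ in
\eqref{eqn:main} be obtained from \eqref{eqn:count} for all $\rho$: we
have $\EE\lfloor Z^2/\rho\rfloor\ge1/\rho-1$, and
$\frac12(1/\rho-1)(e^{\rho/2}-1)\to\frac14$ as $\rho\to0$.
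\end{remark}

\begin{remark}
Bisection was used for adaptive sensing in \cite{HNC,Iwen}. The reduction
to one Gaussian test per step comes from \cite{DA}. The allocation, its
budget bound and the SNR bound $\rho s$ come from \cite{MN}, whose proof
ends with the same geometric series as ours. That approach was later
carried over to block-structured signals \cite{BKRS} and to $k$-sparse
signals \cite{CASS}.

The other tools are classical. The series in \eqref{eqn:count} is the
expected number of times the running mean of a standard Gaussian sample
leaves $(-\sqrt\rho,\sqrt\rho)$. Such counts, and their size $1/\rho$,
go back to Slivka and Severo \cite{SS} and Heyde \cite{Heyde}. Adjoining
a second Gaussian is the usual way to evaluate the Gaussian integral. It
underlies the Box--Muller method \cite{BM} and is also one route to the
tail inequality itself. Our contribution is to read the CBS union bound
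as an expected integer part and to add two copies of it.
\end{remark}

\end{document}
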